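# The Efficient Dimension of Tilted Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive models are valued because they can be learned at a one-dimensional rate. With a strongly negative tilt they estimate the conditional mode, but the known rate of the tilted estimator is logarithmic and concerns the global minimizer of a non-convex objective. This paper determines how much dimension reduction is possible for the mode. Suppose that the noise density falls from its peak like $|u|^\beta$, and that the outer and inner radii of its upper level sets have ratio at most $\kappa$. For $s$ components of smoothness $\alpha$, a tilted estimator attains the minimax accuracy $n^{-\alpha/((2\beta+1)\alpha+d)}$ with $d=1$. For polynomial-time estimators, the best possible $d$ is instead of order $\min\{s,\kappa\}$. The upper bound is unconditional and comes from a semidefinite relaxation of the tilted risk. The lower bound holds for every polynomial-time estimator under the noisy XOR assumption. Thus a constant of the noise, which does not affect the minimax exponent, controls the exponent of efficient learning. It also controls the query complexity of variable selection.

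## 1. Introduction

A sparse additive model describes a function of $X=(X_1,\dots,X_p)$ through a few univariate components,
$$f(X)=\sum_{j\in S}f_j(X_j),\qquad |S|\le s.$$
Its main theoretical appeal is the dimensionality reduction principle (Stone, 1985): the exponent of the learning rate is that of a univariate problem. For conditional means and quantiles, convex programs attain this rate (Raskutti et al., 2012; Lv et al., 2018).

For skewed or contaminated responses, the conditional mode is often a better target. Wang et al. (2023) proposed tilted sparse additive models (T-SpAM), which minimize the tilted empirical risk of Li et al. (2021). They bounded the squared error for the mode by $O(1/\log n)$ and attributed this slow rate to the complexity of the noise. Their bound concerns a global minimizer, while their algorithm is a local method. This leaves two questions. Does additivity remove the curse of dimensionality for the mode? If so, can an efficient algorithm benefit from it?

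We answer both on the scale
$$h_n(d)=n^{-\alpha/((2\beta+1)\alpha+d)}.$$
Here $\alpha$ is the smoothness of the components, $\beta$ is the order of the noise peak, and $d$ plays the role of a dimension. The contributions are as follows.

- *Statistical optimality.* With a polynomially growing tilt, the exact tilted estimator attains $d=1$, and this is minimax optimal.
- *Algorithm design.* A relaxed T-SpAM attains $d=O(\kappa)$, where $\kappa$ is the spread ratio of the noise peak. It runs in time $p^{O(\kappa)}n^{O(1)}$. Its error is polynomial in $s$ and logarithmic in $p$.
- *Computational limits.* Under the noisy XOR assumption, the best $d$ attainable in polynomial time is of order $\min\{s,\kappa\}$. When $\kappa\gtrsim s$, additivity reduces the dimension of efficient learning by at most a constant factor.

**Related works:** Our noise class is the conditional version of the class used for mode estimation by Donoho & Liu (1991) and Arias-Castro et al. (2022). Feng et al. (2020) and Chen et al. (2020) obtain polynomial rates for global optimizers of the modal risk. Our statistical upper bound follows the same kind of argument. The main new results are the two computational bounds, for which we know no precedent in modal regression. Table 1 gives a comparison.

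Random constraint satisfaction was used to prove sample–time trade-offs by Daniely et al. (2013) and Barak & Moitra (2016). In list-decodable linear regression, the exponent of the ambient dimension depends on the fraction of inliers (Karmalkar et al., 2019; Diakonikolas et al., 2021). Compton & Schramm (2026) study a gap in heteroskedastic linear regression. Our gap occurs with a fixed number of covariates.

The proofs borrow moment relaxations (Lasserre, 2001), their analysis through Jackson kernels (de Klerk et al., 2017), the cone argument of Candès & Tao (2007), and the idea of hiding a signal behind a periodic function (e.g., Song et al., 2021).

*Table 1. Guarantees for the conditional mode.*

| | Modal risk (Feng et al.; Chen et al.) | T-SpAM (Wang et al.) | This paper |
|---|---|---|---|
| Polynomial rate | ✓ | × | ✓ |
| Matching minimax lower bound | × | × | ✓ |
| Rate for a polynomial-time estimator | × | × | ✓ |
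| Computational lower bound | × | × | ✓ |

## 2. Exact and Relaxed Tilted Sparse Additive Models

We observe $n$ independent copies $(x_i,y_i)$ of $(X,Y)$, where $Y=f^*(X)+\epsilon$. Fix $\alpha,\beta>0$ and put $a=\lceil\alpha\rceil$. The Hölder ball $\mathcal H^\alpha$ consists of the functions on $[0,1]$ whose derivatives of orders $0,\dots,a-1$ are bounded by one, the last being $(\alpha-a+1)$-Hölder with constant one.

**Assumption 2.1.** $X$ is uniform on $[0,1]^p$, and $f^*$ belongs to
$$\mathcal F=\Big\{f=\sum_{j\in S}f_j(x_j):\ |S|\le s,\ f_j\in\mathcal H^\alpha,\ \|f\|_\infty\le1\Big\}.$$

**Assumption 2.2.** Given $X=x$, the noise has a density $q_x\le1$ with
$$\big(\min\{|u|,1\}/\kappa\big)^\beta\le q_x(0)-q_x(u)\le|u|^\beta,\qquad u\in\mathbb R.$$

For $r<1/\kappa$, the level set $\{q_x\ge q_x(0)-r^\beta\}$ contains $[-r,r]$ and lies in $[-\kappa r,\kappa r]$. We call $\kappa\ge1$ the *spread ratio*. The density may depend on $x$ arbitrarily, and it need not be unimodal or have moments. The bounded second derivative and strong concavity conditions of Wang et al. (2023, Assumption 3.12), with uniform constants, give the case $\beta=2$ up to normalization.

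The error of an estimate is $\mathcal E(f)=\mathbb E_X|f(X)-f^*(X)|^\beta$. For $\beta=2$ this is the squared $L_2$ error. The *worst-case risk* is the supremum of $\mathbb E\,\mathcal E(\hat f)$ under Assumptions 2.1–2.2. The parameters $\alpha,\beta,\kappa,s$ are known.

**Definition 2.3.** For $t<0$, the tilted empirical risk is
$$\mathcal R_{\mathbf z}(t,f)=\frac1t\log\Big(\frac1n\sum_{i=1}^ne^{t(y_i-f(x_i))^2}\Big).$$
The *exact T-SpAM* with bandwidth $b$ minimizes $\mathcal R_{\mathbf z}(-1/(2b^2),\cdot)$ over a minimal $b$-net of $\mathcal F$ in the supremum norm.

Let $K_b$ be the $N(0,b^2)$ density. The exact T-SpAM equivalently maximizes $n^{-1}\sum_iK_b(y_i-f(x_i))$. We now relax this problem.

Split $[0,1]$ into $m$ equal cells $I_1,\dots,I_m$. A *slab* is a set $I=\{x:x_j\in I_l\}$, and $\|\cdot\|_{r,I}$ is the $L_r$ norm conditional on $X\in I$. Let $\Phi(x)$ list the constant $1$ and the features
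$$\mathbf 1\{x_j\in I_l\}(mx_j-l+1)^i,\qquad j\le p,\quad l\le m,\quad 0\le i<a.$$
Let $\Theta$ be the space of vectors $\theta$ for which all $p$ components of $g_\theta=\langle\theta,\Phi\rangle$ have mean zero. The intercept is free.

Fix an even integer $k$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on the polynomials of degree at most $4k$ on $\Theta$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}U^2\ge0$ whenever $\deg U\le2k$.

Put $\Xi=\{i/k:|i|\le k\}$. Lemma C.1 constructs polynomials $F_\xi$, $\xi\in\Xi$, of degree at most $k$. For $|z|\le1$, the numbers $F_\xi(z)$ form a probability distribution concentrated near $z$. Given an estimate $\hat f=g_{\hat\theta}$ and a radius $R$, set $b=R/k$ and
$$H_{\xi'}(x,y,z)=C_1\big(k^{-\beta}+(2z)^{2k}\big)+R^{-\beta}\Big[\sum_{\xi\in\Xi}F_\xi(z)K_b(y-\hat f(x)-R\xi)-K_b(y-\hat f(x)-R\xi')\Big],$$
where $C_1=C_1(\beta)$ is fixed in Appendix C. The bracket compares the tilted score of the correction $Rz$ with that of the constant correction $R\xi'$.

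Let $\mathbf w(x)$ list the monomials in $\Phi(x)$ of degree at most $k$. Let $\hat{\mathbf M}_{\xi'}$ be the average, over a fresh batch of observations, of
$$\mathbf w(x_i)\mathbf w(x_i)^T\,\tilde{\mathbb E}H_{\xi'}(x_i,y_i,g_\theta(x_i)).$$

**Definition 2.4.** Put $\eta=10^{-4}$, $B=6^asm$ and $\tau=B^{-17k}$. One stage of the *relaxed T-SpAM* minimizes $\|\hat\theta+R\,\tilde{\mathbb E}\theta\|_1$ over pseudo-expectations subject to:

(a) $\|\tilde{\mathbb E}\theta^{\otimes i}\|_1\le B^i$ for all $i\le2k$;

(b) $\tilde{\mathbb E}\|g_\theta\|_{4k,I}^{4k}\le\eta^{4k}$ for every slab $I$;

(c) each $\hat{\mathbf M}_{\xi'}$, $\xi'\in\Xi$, is within entrywise distance $2\tau$ of a positive semidefinite matrix.

It then replaces $\hat\theta$ by $\hat\theta+R\,\tilde{\mathbb E}\theta$ and halves $R$.

*Remark 2.5.* Each stage is a semidefinite program. Constraint (c) requires the candidate to compete with every constant correction after the design is reweighted by any squared polynomial. The tilt $t=-k^2/(2R^2)$ is multiplied by four at each stage. **Appendix F** gives the full procedure.

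## 3. Theoretical Analysis

This section gives the statistical rate and then the two computational bounds. The proofs are in **Appendices A–D**. Throughout, $\kappa_0=\kappa_0(\beta)$ is the constant of Lemma A.2.

### 3.1. Minimax Rate

**Theorem 3.1.** *Let $s$ be fixed and $\log p\le n$. The exact T-SpAM with*
$$b=\max\big\{h_n(1),(\log p/n)^{1/(2\beta+1)}\big\}$$
*has worst-case risk $O(b^\beta)$. If $\kappa\ge\kappa_0$, every estimator has worst-case risk $\Omega(b^\beta)$.*

*Remark 3.2.* For $\beta=2$, the optimal squared error is $n^{-2\alpha/(5\alpha+1)}+(\log p/n)^{2/5}$. Zero-mode noise therefore does not force a logarithmic rate. Neither $s$ nor $\kappa$ enters the exponents.

### 3.2. Rate of the Relaxed T-SpAM

In the next theorem all components are centered, and $s$ and $p$ may grow with $n$.

**Theorem 3.3.** *There is $C_2=C_2(\beta)$ with the following property. Let $k$ be the least even integer with $k\ge\max\{C_2\kappa,\log_2(4a^2)\}$, and put $d=42k$. The relaxed T-SpAM runs in time $p^{O(k)}n^{O(1)}$. Under Assumptions 2.1–2.2, with probability at least $1-1/n$,*
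$$\max\Big\{\|\hat f-f^*\|_{4k},\ \max_j\|\hat f_j-f_j^*\|_\infty\Big\}\le\delta_n:=C's^{1+\alpha}\Big(\frac{\log(pn)\log n}{n}\Big)^{\frac{\alpha}{(2\beta+1)\alpha+d}},$$
*where $C'$ depends only on $\alpha,\beta,\kappa$.*

### 3.3. Computational Lower Bound

In noisy $r$-XOR, a secret $\omega\in\{\pm1\}^N$ is drawn uniformly. Each equation consists of a uniform $r$-subset of $[N]$ and a sign. The sign equals the product of $\omega$ over that subset with probability $3/4$. Under the null law, the signs are uniform.

**Assumption 3.4.** For every fixed $r\ge3$, no randomized polynomial-time test given $\lceil N^{2r/5}\rceil$ equations distinguishes the two laws with error probability tending to zero.

The usual conjecture is stronger and allows any exponent below $r/2$ (Alekhnovich, 2003; see Bresler & Harbuzova, 2026). It is supported by sum-of-squares and statistical query lower bounds (Schoenebeck, 2008; Feldman et al., 2015).

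A polynomial-time estimator may be randomized. It may output any function that can be evaluated in polynomial time, additive or not.

**Theorem 3.5.** *Let Assumption 3.4 hold, and fix $p\ge s$. If a polynomial-time estimator has worst-case risk $O(h_n(d)^\beta)$ for some $d>0$, then*
$$(2\beta+1)\alpha+d\ \ge\ \frac14\Big\lfloor\frac1{18}\min\Big\{s,\frac{\kappa}{5\kappa_0}\Big\}\Big\rfloor.$$

For fixed $p\ge s$, define the *efficient dimension* $d^*$ as the infimum of all such $d$. Our main conclusion follows.

**Corollary 3.6.** *Let Assumption 3.4 hold and let $\kappa\ge\kappa_0$. There are $c,C>0$, depending only on $\beta$, such that*
$$c\big(\alpha+\min\{s,\kappa\}\big)\ \le\ \alpha+d^*\ \le\ C\big(\alpha+\min\{s,\kappa\}\big).$$
*In particular, $d^*\asymp\min\{s,\kappa\}$ for fixed $\alpha$ and $\beta$.*

*Remark 3.7.* Once $\min\{s,\kappa\}$ is large, no polynomial-time optimizer can reproduce the guarantee of the exact T-SpAM. For $\beta=2$, the hard densities have a unique global mode and a uniformly Lipschitz derivative. They also have many lower local peaks, so they violate the concavity condition of Wang et al. (2023). Theorem 4.2 shows that this is unavoidable.

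## 4. Extensions: Variable Selection and Concave Peaks

A statistical query algorithm (Kearns, 1998) asks for means of functions of $(X,Y)$ bounded by one. It receives arbitrary answers within a tolerance $\tau_0$ of the truth.

**Theorem 4.1.** *(i) Suppose that every nonzero centered component has supremum norm at least $\mu>2\delta_n$. Then $\{j:\|\hat f_j\|_\infty>\mu/2\}$ is the active set with probability at least $1-1/n$.*

*(ii) Let $s_0=\min\{s,\lfloor\kappa/(5\kappa_0)\rfloor\}\ge1$. There is $\mu>0$, independent of $p$, with the following property. Every algorithm making $Q$ queries of tolerance $\tau_0$ finds the active set with probability at most $(1+Q\tau_0^{-2})/\binom p{s_0}$ on some model whose active components have norm at least $\mu$.*

For fixed $s$, $\alpha$ and $\mu$, the relaxed T-SpAM uses $p^{O(\kappa)}$ queries with tolerance independent of $p$. Part (ii) shows that this exponent has the optimal order when $s\ge\kappa$. No complexity assumption is needed.

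**Theorem 4.2.** *Fix $p$ and let $\beta=2$. Suppose in addition that $|q_x''|\le2$ everywhere and that $q_x''\le-c_1$ on $[-u_0,u_0]$, for known $c_1>0$ and $u_0\in(0,1]$. Then a polynomial-time estimator has risk $O(h_n(1)^2)$.*

Concavity is thus unnecessary for a one-dimensional statistical rate, but it makes that rate computationally attainable.

## 5. Conclusion

Additivity removes the statistical curse of dimensionality for the conditional mode. Under the noisy XOR assumption, efficient estimators face a dimension of order $\min\{s,\kappa\}$, and a relaxed tilted estimator attains the bound in $\kappa$. Our constants are large, and the relaxation is not proposed as a practical method. The exact value of $d^*$ and the case of dependent covariates remain open.

# Appendix

## A. Notations and Basic Lemmas

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\beta$. The constants in $\lesssim$ and $O(\cdot)$ may also depend on the parameters that are fixed in the statement being proved. Define
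$$L_{b,x}(u)=q_x(0)-\mathbb E[K_b(\epsilon-u)\mid X=x].$$

**Lemma A.1.** *Under Assumption 2.2,*
$$\tfrac12\big(\min\{|u|,1\}/\kappa\big)^\beta\le L_{b,x}(u)\le C(|u|^\beta+b^\beta).\tag{1}$$
*For fixed functions $f$ and $0\le w\le1$, the average of $w(x_i)K_b(y_i-f(x_i))$ is within*
$$C\big(\sqrt{\zeta/(nb)}+\zeta/(nb)\big)\tag{2}$$
*of its mean with probability at least $1-2e^{-\zeta}$.*

*Proof.* For a standard normal $Z$, we have $L_{b,x}(u)=\mathbb E[q_x(0)-q_x(u+bZ)]$. Since $|u+bZ|\ge|u|$ with probability at least $1/2$, (1) follows. Each summand in the average is at most $1/b$. Since $q_x\le1$, its second moment is at most $\int K_b^2\le1/b$. Bernstein's inequality gives (2). □

All lower bounds use one family of densities. Fix $V\ge1$ and put $\lambda=1-1/(13V)$. Let $\psi(u)=1-|u|^\beta$ on $[-1,1]$, extended by $\psi(u+2)=-\psi(u)$. Put
$$\Psi(u)=\psi(u)+\psi(\lambda u).$$
Let $\chi$ be the indicator of $[-V-6,V+6]$ convolved with the uniform densities on $[-2,2]$ and $[-2/\lambda,2/\lambda]$. Then $0\le\chi\le1$, $\chi=1$ on $[-V-1,V+1]$, and $\chi=0$ outside $[-12V,12V]$. Define
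$$\pi(y)=Z_0^{-1}e^{-(|y|-12Vh)_+^\beta},\qquad \rho_v(y)=\pi(y)+\frac{h^\beta}{10}\chi(y/h)\Psi(y/h-v),$$
where $Z_0$ makes $\pi$ a density. Note that $\pi$ is constant on the support of the perturbation.

**Lemma A.2.** *There are $c_0,\kappa_0$, depending only on $\beta$, such that the following hold for $0<h\le c_0/V$.*

*(i) $\int\chi(y)\Psi(y-v)\,dy=0$ for every real $v$, and $\rho_v$ is a density with $|\rho_v-\pi|\le\pi/2$.*

*(ii) For $|v|\le V$, the density $\rho_v(hv+\cdot)$ satisfies Assumption 2.2 with $\kappa=\kappa_0V$.*

*(iii) $\mathrm{KL}(\rho_v\|\rho_{v'})\le CVh^{2\beta+1}$.*

*Proof.* Each of the two waves in $\Psi$ has mean zero over a period, and $\chi$ has a convolution factor that is uniform over that period. This gives the integral identity. Next, $Z_0=24Vh+2\Gamma(1+1/\beta)$ lies in $[1.7,C]$, and the perturbation is at most $h^\beta/5$. For small $c_0$ this proves (i) and $\rho_v\le1$. Part (iii) follows by bounding KL by the chi-square divergence.

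For (ii), put $u=y/h-v$. Then
$$\rho_v(hv)-\rho_v(y)=[\pi(0)-\pi(y)]+\frac{h^\beta}{10}[2-\chi(y/h)\Psi(u)],$$
and both brackets are nonnegative. The first is at most $0.6|hu|^\beta$. The second is at most $2|u|^\beta$ if $|u|\le1$, and at most $4$ otherwise. This gives the upper bound $|hu|^\beta$.

For the lower bound, note that $1-\psi(u)\ge\min\{\operatorname{dist}(u,4\mathbb Z),1\}^\beta$. There are three cases.

- If $|u|\le13V$, then $u-\lambda u=u/(13V)\in[-1,1]$. Hence one of $u$ and $\lambda u$ is at distance at least $|u|/(26V)$ from $4\mathbb Z$. The second bracket is at least $(|u|/(26V))^\beta$.
- If $13V<|u|\le26V$, then $\chi(y/h)=0$, and the same bound holds.
- If $|u|>26V$, then $|y|-12Vh\ge|hu|/2$. The first bracket is at least $c\min\{|hu|,1\}^\beta$. □

## B. Proof of Theorem 3.1

**Proof sketch:** Lemma A.1 controls the tilted minimizer over any finite class. Lemma A.2 and Fano's inequality give the lower bound.

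**Lemma B.1.** *Let $b\le1$ and let $\mathcal F'$ be a finite class of functions bounded by one. Suppose that some member is within $O(b)$ of $f^*$ in supremum norm, and that $\log(2|\mathcal F'|)\lesssim nb^{2\beta+1}$. Then the minimizer of $\mathcal R_{\mathbf z}(-1/(2b^2),\cdot)$ over $\mathcal F'$ has risk $O(b^\beta)$.*

*Proof.* Let $D$ be the largest deviation of $n^{-1}\sum_iK_b(y_i-f(x_i))$ from its mean over $\mathcal F'$. A union bound in (2), integrated over $\zeta$, gives $\mathbb ED\lesssim b^\beta$. Optimality and (1) give
$$\mathcal E(\hat f)\lesssim\mathbb E_XL_{b,X}(\hat f(X)-f^*(X))\le O(b^\beta)+2D.\qquad\square$$

The Hölder ball has metric entropy $O(b^{-1/\alpha})$. Hence a minimal $b$-net of $\mathcal F$ has log-cardinality $O(b^{-1/\alpha}+\log p)$, and Lemma B.1 proves the upper bound.

For the lower bound, take $V=1$ and give $Y$ the conditional density $\rho_{f(x)/h}$. Let $0\le\phi\le1$ be a nonzero smooth bump supported in $(0,1)$. Consider
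$$f=h\sum_{l=0}^{m-1}\omega_l\phi(mx_1-l),\qquad\omega\in\{0,1\}^m,$$
where $h$ is a small multiple of $m^{-\alpha}$. These functions lie in $\mathcal F$. The Varshamov–Gilbert bound supplies $2^{m/8}$ of them with pairwise errors $\gtrsim h^\beta$.

The KL divergences between the sample laws are $O(nh^{2\beta+1})$. This is a small multiple of $m$ when $m$ is a large multiple of $n^{1/((2\beta+1)\alpha+1)}$. The error is a power of a metric, so Fano's inequality (Tsybakov, 2009, Theorem 2.5) gives risk $\gtrsim h_n(1)^\beta$.

For $p\ge2$, apply the same argument to $0$ and the $p$ functions $h\phi(x_j)$, with $h^{2\beta+1}$ a small multiple of $\log p/n$. This gives the second term. □

## C. Proof of Theorem 3.3

**Proof sketch:** We show that every feasible pseudo-expectation halves the error. To do so, we test constraint (c) against weights that localize the unknown residual to width $1/k$. At that width, Assumption 2.2 locates the mode to within $O(\kappa/k)$. A high power of the error is included in the weight, which yields an $L_k$ bound. Independence of the coordinates upgrades it to the $L_{4k}$ bound needed at the next stage.

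We use two classical consequences of the Chebyshev and Markov inequalities, for a polynomial $U$ of degree at most $j$.

- (P1) If $|U|\le1$ on $[-1,1]$, then $|U(z)|\le|2z|^j$ for $|z|\ge1$.
- (P2) If $|U|\le1$ on $[0,1]$, then $|U'|\le2j^2$ there, and the absolute coefficients of $U$ sum to at most $6^j$.

Since $k\ge C_2$, we may take $k$ larger than any constant depending on $\beta$.

**Lemma C.1.** *There are polynomials $F_\xi$, $\xi\in\Xi$, of degree at most $k$, such that $\sum_\xi F_\xi\equiv1$ and*
$$F_\xi(z)\ge0,\qquad\sum_\xi F_\xi(z)|\xi-z|^\beta\le Ck^{-\beta}\qquad(|z|\le1).$$
*Moreover, $\sum_\xi|F_\xi(z)|\le(2z)^k$ for $|z|\ge1$.*

*Proof.* Put $\nu=\lceil\beta\rceil+1$ and $k'=\lfloor k/\nu\rfloor$. Let $\vartheta$ have the generalized Jackson density, proportional to $(\sin(k'u/2)/\sin(u/2))^{2\nu}$ on the period centered at zero. This density is an even trigonometric polynomial of degree at most $k$. It satisfies $\mathbb E|\vartheta|^\beta\le Ck^{-\beta}$ (DeVore & Lorentz, 1993, Chapter 7).

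Let $F_\xi(z)$ be the probability that $\xi$ is the point of $\Xi$ nearest to $\cos(\arccos z+\vartheta)$. As a function of $\arccos z$, this is the convolution of an even function with the Jackson density. It is therefore a polynomial in $z$ of degree at most $k$. The selected point satisfies $|\xi-z|\le|\vartheta|+1/k$, which gives the moment bound. The last claim is (P1) applied to the sums $\sum_\xi\pm F_\xi$. □

The next lemma is a form of the inequality of Hoffmann-Jørgensen (1974).

**Lemma C.2.** *Let $W$ be a finite sum of independent centered variables, each bounded by $\mu$. If $\|W\|_k\le\mu$, then $\|W\|_{4k}\le20\mu$.*

*Proof.* By Jensen's inequality, every subsum has $L_k$ norm at most $\mu$. By Doob's inequality, the partial sums started at any index leave $[-e\mu,e\mu]$ with probability at most $e^{-k}$. Restart after each exit. Each excursion contributes at most $(e+1)\mu<4\mu$, so $\mathbb P(|W|>4\mu j)\le e^{-kj}$ for integers $j\ge1$. Thus $|W|$ is stochastically dominated by $4\mu(1+E/k)$ with $E$ standard exponential. Finally, $\|E\|_{4k}\le4k$. □

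Cellwise Taylor expansion gives $\bar f=g_{\bar\theta}$, with $\bar\theta\in\Theta$ and at most $s$ active components, such that
$$\|\bar f-f^*\|_\infty\le h:=sm^{-\alpha}.$$
At a stage with radius $R$, put $\theta^*=(\bar\theta-\hat\theta)/R$ and $g=g_{\theta^*}$. The invariant is
$$\|\theta^*\|_1\le B/2,\qquad\|g\|_{4k,I}\le\eta/2\quad\text{for every slab }I.\tag{3}$$

Call a batch *accurate* if the averages of
$$w(x_i)\qquad\text{and}\qquad R^{-\beta}w(x_i)K_b(y_i-\hat f(x_i)-R\xi)$$
are within $B^{-21k}$ of their means, for every $\xi\in\Xi$ and every monomial $w$ in $\Phi$ of degree at most $4k$. Put $\varepsilon=8\eta^2$ and $R_0=4/\eta$.

**Proposition C.3.** *Suppose that $kh\le R\le R_0$, that (3) holds, and that the batch is accurate. Then the program is feasible. Any feasible solution with objective within $R\varepsilon$ of the optimum yields (3) at radius $R/2$.*

*Proof.* **Step 1: sampling error.** Call the sum of the absolute coefficients of a polynomial in $\Phi$ its *mass*. Mass is submultiplicative. Under (a), $\tilde{\mathbb E}g_\theta^i$ has mass at most $B^i$. By (P2), $\tilde{\mathbb E}F_\xi(g_\theta)$ has mass at most $(6B)^k\le B^{2k}$.

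Each entry of $\hat{\mathbf M}_{\xi'}$ is therefore a combination of the averages above, with absolute coefficients summing to at most
$$C_1+C_1(2B)^{2k}+(2k+2)B^{2k}\le B^{4k}.$$
So $\hat{\mathbf M}_{\xi'}$ is entrywise within $\tau$ of its population version $\mathbf M_{\xi'}$, simultaneously for all $\tilde{\mathbb E}$ satisfying (a).

**Step 2: feasibility.** Put $\ell_x(\xi)=R^{-\beta}L_{b,x}(\hat f(x)+R\xi-f^*(x))$. The conditional mean of $H_{\xi'}$ given $X=x$ is
$$\bar H_{\xi'}(x,z)=C_1\big(k^{-\beta}+(2z)^{2k}\big)+\ell_x(\xi')-\sum_\xi F_\xi(z)\ell_x(\xi).$$
Write $g$ for $g(x)$. The argument of $L_{b,x}$ is $R(\xi-g-e_x)$ with $|e_x|\le1/k$. Since $R\le R_0$, (1) gives
$$0\le\ell_x(\xi)\le C(|\xi-g|^\beta+k^{-\beta}),\qquad \ell_x(\xi)\ge c\kappa^{-\beta}|\xi-g-e_x|^\beta\ \text{ if }|g|\le1.\tag{4}$$

By Lemma C.1, $\sum_\xi F_\xi(g)\ell_x(\xi)$ is at most $Ck^{-\beta}$ when $|g|\le1$, and at most $C(2g)^{2k}$ otherwise. Choose $C_1$ larger than both constants. Then $\bar H_{\xi'}(x,g(x))\ge0$ everywhere. Evaluation at $\theta^*$ therefore gives $\mathbf M_{\xi'}\succeq0$, and it is feasible by (3) and Step 1.

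**Step 3: a pointwise inequality.** The polynomial $F_\xi^+(z)=F_\xi(z)+(2z)^k$ is nonnegative on $\mathbb R$. Put
$$\Sigma_x(z)=\sum_{\xi'}F_{\xi'}^+(g)\bar H_{\xi'}(x,z),\qquad T=(2g)^k+(2z)^k.$$
We claim that, for every real $z$,
$$\Sigma_x(z)\le Ck^{-\beta}-c\kappa^{-\beta}\big((z-g)^2-\varepsilon^2\big)+Ck(T+T^3).\tag{5}$$

First let $|g|,|z|\le1$. By (4) and Lemma C.1,
$$\sum_{\xi'}F_{\xi'}(g)\ell_x(\xi')\le Ck^{-\beta},\qquad\sum_\xi F_\xi(z)\ell_x(\xi)\ge c\kappa^{-\beta}|z-g|^\beta-Ck^{-\beta}.$$
The second bound uses $|z-g|^\beta\le3^\beta(|\xi-g-e_x|^\beta+|\xi-z|^\beta+|e_x|^\beta)$. The terms of $\Sigma_x$ that contain $(2g)^k$ or $(2z)^{2k}$ total at most $Ck(T+T^3)$. Finally, $|v|^\beta\ge\varepsilon^\beta(v^2-\varepsilon^2)/4$ for $|v|\le2$. This proves (5) in the first case.

Otherwise, $T\ge1$ and $(z-g)^2\le T$. We also have
$$\ell_x\le CT,\qquad\sum_\xi|F_\xi(z)|\le T,\qquad\sum_{\xi'}F^+_{\xi'}(g)\le CkT.$$
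Hence $\Sigma_x(z)\le CkT^3$, and (5) holds again.

**Step 4: reweighting.** Let $\tilde{\mathbb E}$ be feasible, put $\Delta=g-\tilde{\mathbb E}g_\theta$, and fix a slab $I$. Write $F_{\xi'}^+=U_1^2+U_2^2$ with $\deg U_i\le k/2$. On $[0,1]$ we have $|U_i|\le2^k$. Hence
$$P=\mathbf 1_I\,\Delta^{k/2-1}U_i(g)$$
is a polynomial in $\Phi$ of degree at most $k$. Its mass is at most $(2B)^{k/2}2^k(6B)^{k/2}\le B^{3k}$. By (c) and Step 1,
$$\mathbb E\big[P^2\,\tilde{\mathbb E}\bar H_{\xi'}(X,g_\theta(X))\big]\ge-3\tau B^{6k}.$$
Sum over $i$ and $\xi'$, and divide by $\mathbb P(I)=1/m$. Writing $\mathbb E_I$ for the conditional mean, we get
$$\mathbb E_I\big[\Delta^{k-2}\,\tilde{\mathbb E}\Sigma_X(g_\theta(X))\big]\ge-6(2k+1)mB^{-11k}\ge-B^{-10k}\ge-(2\eta)^{2k}.\tag{6}$$

A nonnegative univariate polynomial is a sum of squares. Thus $\tilde{\mathbb E}$ preserves polynomial inequalities in $z=g_\theta(x)$ of degree at most $4k$. This applies to (5), and it also gives $\tilde{\mathbb E}(z-g)^2\ge\Delta^2$.

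Put $\sigma=(g^{4k}+\tilde{\mathbb E}z^{4k})^{1/(4k)}$. Young's inequality gives $\tilde{\mathbb E}z^j\le\sigma^j$ for even $j\le4k$. Therefore
$$|\Delta|\le2\sigma,\qquad\tilde{\mathbb E}(T+T^3)\le2(2\sigma)^k+8(2\sigma)^{3k}.$$
By (b) and (3), $\mathbb E_I\sigma^j\le2\eta^j$ for $j\le4k$. Since $\eta$ is an absolute constant, (5) and (6) yield
$$c\kappa^{-\beta}\big(\mathbb E_I\Delta^k-\varepsilon^2\mathbb E_I\Delta^{k-2}\big)\le Ck^{-\beta}\mathbb E_I\Delta^{k-2}+Ck(2\eta)^{2k}.$$

Now $(2\eta)^{2k}=2^{-k}\varepsilon^k$. Take $C_2$ so large that $(C/c)(\kappa/k)^\beta\le\varepsilon^2$ and $(C/c)k^{\beta+1}\le2^k$. Then
$$\|\Delta\|_{k,I}^k\le2\varepsilon^2\|\Delta\|_{k,I}^{k-2}+\varepsilon^k.$$
This forces $\|\Delta\|_{k,I}\le2\varepsilon$ on every slab.

**Step 5: restoring the invariant.** Write $\Delta=\Delta_0+\sum_j\Delta_j$ with centered components. Averaging over slabs gives $|\Delta_0|\le\|\Delta\|_k\le2\varepsilon$. By Jensen's inequality, $\Delta_0+\Delta_j$ has normalized $L_k$ norm at most $2\varepsilon$ on each cell.

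By (P2), the modulus of a polynomial of degree less than $a$ is at least half its maximum on a fraction $1/(4a^2)\ge2^{-k}$ of a cell. Thus
$$\|\Delta_0+\Delta_j\|_\infty\le8\varepsilon,\qquad\|\Delta_j\|_\infty\le10\varepsilon.\tag{7}$$
The sum $\sum_{i\ne j}\Delta_i$, over $1\le i\le p$, is independent of $X_j$ and has $L_k$ norm at most $4\varepsilon$. Lemma C.2 with $\mu=10\varepsilon$ gives
$$\|\Delta\|_{4k,I}\le208\varepsilon\le\eta/4\quad\text{for every slab }I.$$

Let $\theta^\Delta$ be the coefficient vector of $\Delta$. Let $J$ index the intercept and the active components. The new estimate has $\ell_1$ norm at most $\|\bar\theta\|_1+R\varepsilon$, because evaluation at $\theta^*$ is feasible. Hence $\|\theta^\Delta_{J^c}\|_1\le\|\theta^\Delta_J\|_1+\varepsilon$. By (7) and (P2), $\|\theta^\Delta_J\|_1\le2\varepsilon+10\varepsilon B$. So $\|\theta^\Delta\|_1\le25\varepsilon B\le B/4$.

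The next normalized residual is $2\Delta$, which satisfies (3). □

*Proof of Theorem 3.3.* Put $\mathsf L=\log(pn)\log n$ and
$$m=\big\lfloor c's^{-1}(n/\mathsf L)^{1/((2\beta+1)\alpha+d)}\big\rfloor,\tag{8}$$
with a small $c'=c'(\alpha,\beta,\kappa)$. If $m=0$, $h>1$ or $kh>R_0$, the zero estimator satisfies the theorem for large $C'$.

Otherwise, $\|\bar f\|_\infty\le2$ and its centered components are bounded by $4$. Thus (3) holds for $\hat\theta=0$ and $R=R_0$. Run stages while $R\ge kh$. There are $O(\log n)$ of them.

Each stage has $R\ge b\ge h$, and there are at most $(pma+1)^{4k}$ monomials. By (2), Hoeffding's inequality and a union bound, all batches are accurate with probability at least $1-1/n$ provided that
$$n\gtrsim\mathsf L\,B^{42k}h^{-2\beta-1}.$$
The right side is $O(\mathsf L\,(sm)^{d+(2\beta+1)\alpha})$, so (8) ensures this.

At termination, (3) holds with $R<kh$. Together with (7) and the Taylor error, this bounds both errors in the theorem by $O(kh)\le\delta_n$. The running time is established in Appendix F. □

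## D. Proofs of Theorem 3.5 and Corollary 3.6

**Proof sketch:** We encode secret bits in the components. Flipping a suitable bit in any component changes the sign of one wave in $\Psi$, so the conditional density contains only long parities. Smoothness forces neighboring bumps to overlap. We order the bumps along an Euler circuit, so that the bits seen at a random point still have independent uniform indices. The sample can then be simulated from XOR equations.

*Proof of Theorem 3.5.* Let $\ell$ be the integer part in the statement, and suppose that $(2\beta+1)\alpha+d<\ell/4$. Put
$$r=8\ell,\qquad s_0=18\ell,\qquad V=5s_0.$$
Then $s_0\le s$ and $\kappa_0V\le\kappa$. We construct a test for noisy $r$-XOR.

**Step 1: the regression model.** Set aside $r$ spare bits of the secret. A *slot* is a triple $\sigma=(j,i,e)\in[s_0]\times\{1,2\}\times\{0,1\}$. Give each slot its own block $\omega_\sigma(1),\dots,\omega_\sigma(M)$ of secret bits, where $M=\lfloor(N-r)/(4s_0)\rfloor$.

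Take two copies of $[M]^2$, and join every vertex to every vertex of the other copy by arcs in both directions. Let $\nu_0,\dots,\nu_m$ be an Euler circuit, so that $m=2M^4$. Write $\nu_l=(\nu_{l,1},\nu_{l,2})$.

Let $0\le\phi\le1$ be smooth, supported in $(-1,1)$, and equal to one on $[-1/2,1/2]$. With $\lambda_1=1$ and $\lambda_2=\lambda$, define
$$v_j(x_j)=\sum_{l=0}^m\phi(mx_j-l)\sum_{i=1}^2\lambda_i^{-1}\,\omega_{(j,i,l\bmod2)}(\nu_{l,i}),\qquad v=\sum_{j\le s_0}v_j.\tag{9}$$
At most two bumps overlap, so $|v|\le V$. Let $h$ be a small multiple of $m^{-\alpha}$. For large $N$, the function $f^*=hv$ lies in $\mathcal F$. Give $Y$ the conditional density $\rho_{v(x)}$. By Lemma A.2, Assumption 2.2 holds.

**Step 2: only long parities occur.** Each cell of coordinate $j$ corresponds to one arc, which selects one index in each of the four slots of $j$. Hence
$$v(x)=\sum_\sigma c_\sigma(x)\,\omega_\sigma(\iota_\sigma(x))$$
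with known amplitudes $c_\sigma$ and known indices $\iota_\sigma$. For uniform $X$, the indices are independent and uniform on $[M]$. They are also independent of the amplitudes, which depend only on the directions of the arcs and the positions within the cells.

For every $x$, $j$ and $i$, some slot $(j,i,e)$ has amplitude exactly $1/\lambda_i$. Flipping its bit shifts $v$ by $\pm2/\lambda_i$, which changes the sign of $\psi(\lambda_i(y-v))$. Each wave is therefore odd in at least $s_0$ of the $4s_0$ selected bits.

Let $\mathcal A$ be the family of sets of at least $s_0$ slots. The Fourier–Walsh expansion in the selected bits is
$$\chi(y)\Psi(y-v(x))=\sum_{A\in\mathcal A}G_A(x,y)\prod_{\sigma\in A}\omega_\sigma(\iota_\sigma(x)).\tag{10}$$
The coefficients do not depend on the secret. They satisfy $|G_A(x,y)|\le2\chi(y)$, and $\int G_A(x,y)\,dy=0$ by Lemma A.2(i).

**Step 3: simulation.** Suppose for now that the spare bits are known. Draw $A$ uniformly from $\mathcal A$. Since $|A|\ge18\ell$, we can partition $A$ into pieces with sizes in $[6\ell,8\ell]$.

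For a piece of size $r'$, read fresh equations until one consists of a bit from each block of the piece together with the first $r-r'$ spare bits. An equation qualifies with probability $M^{r'}/\binom Nr\gtrsim M^{-2\ell}$. Cancel the spare bits, and multiply the resulting signs over all pieces. This gives uniform indices $(\iota_\sigma)_{\sigma\in A}$ and a sign $W$ with conditional mean
$$\gamma_A\prod_{\sigma\in A}\omega_\sigma(\iota_\sigma),\qquad\gamma_A=2^{-(\text{number of pieces})}.$$

Draw the other indices uniformly, and draw $X$ from the uniform law conditional on all the indices. Then $X$ is uniform and independent of $A$. Draw $Y$ from
$$\pi(y)+\frac{h^\beta|\mathcal A|}{10\gamma_A}\,W\,G_A(X,y/h),$$
which is a density for large $N$.

By (10), planted equations produce the model of Step 1. Null equations produce $Y\sim\pi$ independent of $X$. The densities are explicit, so they can be sampled to polynomially many bits with negligible error.

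Generate $2n$ observations with $n=M^\ell$. The expected number of equations read is $O(M^{3\ell})=o(N^{2r/5})$. The available equations therefore suffice with probability tending to one.

**Step 4: the test.** Run the estimator on the first $n$ observations, and put $\hat v=\hat f/h$. Our supposition gives
$$h_n(d)=o(h),\qquad nh^{2\beta+1}\to\infty.$$
On the other $n$ observations, compute the average of $\chi(y_i/h)\Psi(y_i/h-\hat v(x_i))$. Its conditional variance is $O(h/n)=o(h^{2\beta+2})$.

Under the null law, its mean is zero by Lemma A.2(i). Under the planted law, its conditional mean is
$$\frac{h^{\beta+1}}{10}\,\mathbb E_X\int\chi(y)^2\Psi(y-v(X))\Psi(y-\hat v(X))\,dy.$$
When $\hat v=v$, the integral is at least $c_*=\int_{-1}^1\psi^2>0$. The risk bound gives $\hat v(X)-v(X)\to0$ in probability, and $\Psi$ is bounded and uniformly continuous. By Chebyshev's inequality, the threshold $c_*h^{\beta+1}/20$ separates the two laws with error tending to zero.

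Finally, run this test for all $2^r$ values of the spare bits, and report "planted" if any run does. Under the null law, every run stays below the threshold with probability tending to one. Under the planted law, the correct run exceeds it. This contradicts Assumption 3.4. □

*Proof of Corollary 3.6.* Theorem 3.1 gives $d^*\ge1$. Together with Theorem 3.5, this proves the lower bound.

Clip the estimator of Theorem 3.3 to $[-1,1]$. Since $4k\ge\beta$, and the failure event contributes $O(1/n)$ to the risk, we get $d^*\le42k\le C(\alpha+\kappa)$.

It remains to show $d^*\le s$. Fix $d>s$, and put $b=h_n(d)$ and $m=\lceil b^{-1/\alpha}\rceil$. Consider functions of $s$ coordinates that equal, on each of the $m^s$ cubes, a clipped additive polynomial of degree less than $a$ with local coefficients in $b\mathbb Z\cap[-1,1]$.

This class approximates $\mathcal F$ to $O(b)$. Its log-cardinality is $O(m^s\log n)=O(nb^{2\beta+1})$, so Lemma B.1 applies. For each choice of coordinates the tilted objective separates over the cubes, and exhaustive search on each cube takes polynomial time. □

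## E. Proofs for Section 4

*Proof of Theorem 4.1.* Part (i) follows from the componentwise bound in Theorem 3.3.

For (ii), take $V=5s_0$. Let $v_0$ be the univariate function in (9) with $M=2$ and every block equal to $(1,-1)$. For a set $S$ of size $s_0$, let $P_S$ be the model with conditional density $\rho_v$, where $v=\sum_{j\in S}v_0(x_j)$ and $h$ is a small constant. Put $\mu=h\|v_0\|_\infty$.

The bits selected by a uniform $X_j$ are now uniform and independent of the amplitudes. Thus $v_0$ is centered. By the oddness in Step 2 of Appendix D, averaging $\Psi(y-v)$ over any one coordinate in $S$ gives zero.

Let $P_0$ be the law with $Y\sim\pi$ independent of $X$. The functions $dP_S/dP_0-1$ are then orthogonal in $L_2(P_0)$. They have norm at most one by Lemma A.2(i). By Bessel's inequality, the mean of a query under $P_S$ differs from its mean under $P_0$ by more than $\tau_0$ for at most $\tau_0^{-2}$ sets $S$.

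Answer each query with its mean under $P_0$ whenever that is allowed. For fixed internal randomness, all but $Q\tau_0^{-2}$ of the sets lead to the same output. Averaging over $S$ proves the claim. □

*Proof of Theorem 4.2.* Apply Theorem 3.3 to half of the data. For large $n$ it gives $f_0$ with $\|f_0-f^*\|_\infty\le u_0/8$, with probability $1-O(1/n)$.

Put $b=h_n(1)$. Refine the cells so that their number $m$ is of order $b^{-1/\alpha}$. Let $\mathcal C$ be the convex set of functions $g_\theta$ within $u_0/4$ of $f_0$ in supremum norm. It contains the Taylor approximation $\bar f$.

For small $b$, we have $L_{b,x}''\ge c_1/2$ on $[-u_0/2,u_0/2]$. Hence $\mathcal Q(f)=\mathbb EL_{b,X}(f(X)-f^*(X))$ is $(c_1/2)$-strongly convex on $\mathcal C$ in $L_2$. Its minimizer $f_b$ satisfies $\|f_b-f^*\|_2^2\lesssim\mathcal Q(\bar f)\lesssim b^2$ by (1).

Let $(e_i)$ be an orthonormal basis of $\{g_\theta\}$. One observation gives the unbiased gradient $K_b'(Y-f(X))\sum_ie_i(X)e_i$. Its mean squared norm is at most $G^2=O(m/b^3)$.

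On a $\gamma$-strongly convex objective, projected stochastic gradient descent with steps $1/(\gamma i)$ has mean squared distance at most $4G^2/(\gamma^2n')$ from the minimizer after $n'$ steps (Rakhlin et al., 2012, Lemma 1). With the second half of the data, this is $O(m/(nb^3))=O(b^2)$. Each projection is a tractable convex program, because the extremes of an additive piecewise polynomial reduce to univariate problems. Clipping the output controls the failure event. □

## F. Optimization

**Algorithm 1: Relaxed T-SpAM**

1. Choose $k$ as in Theorem 3.3 and $m$ as in (8). Return zero if $m=0$ or $h=sm^{-\alpha}>1$.
2. Set $\hat\theta=0$ and $R=R_0$. Split the data equally among the stages.
3. While $R\ge kh$, solve the program of Definition 2.4 on a fresh batch to objective accuracy $R\varepsilon$. Then set $\hat\theta\leftarrow\hat\theta+R\,\tilde{\mathbb E}\theta$ and $R\leftarrow R/2$.
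4. Return $g_{\hat\theta}$, or zero if the solver fails at some stage.

Each program has size $(pma)^{O(k)}$, which is $p^{O(k)}n^{O(1)}$ by (8). Constraint (b) and positivity bound all pseudo-moments, so the feasible set is bounded.

On an accurate batch, evaluation at $\theta^*$ satisfies (a)–(c) with a factor of two to spare. Replace it by the uniform distribution on a sufficiently small ball around $\theta^*$ in $\Theta$, and add $\tau/2$ times the identity to the semidefinite matrices in (c). This gives an interior point whose margin has polynomial bit length. The ellipsoid method therefore returns a feasible solution of the required accuracy in time $p^{O(k)}n^{O(1)}$.
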